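# Stochastic Rounding Variance Across Precisions: What an Extra Bit Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for stochastic rounding (SR) improve with the precision. They do not say whether the error on a given input improves too, and under round to nearest it need not. This paper compares the actual SR errors of one computation in two binary precisions, assuming no underflow or overflow.

For every expression tree in $+,-,\times$ and every input, raising the precision of any operation never increases the expected value of any convex function of the error. This property singles out SR: a rounding rule that depends only on the sign and the discarded fraction, and is biased at some dyadic fraction, violates it on Horner's algorithm. For trees in which every product has an input as a factor, such as the inner product and Horner's algorithm, we prove
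$$V_{p+k}\le 2^{1-k}\sqrt{1+8nu}\;V_p$$
on every input. Here $V_p$ is the variance in precision $p$, $u=2^{1-p}$, and $n$ is the number of operations. No condition number appears. Over this class of trees, the leading constant is optimal, and the bound, capped at $V_p$, is optimal up to an absolute factor for $2\le n\le u^{-3}$. We also compare extra bits with the averaging of several runs.

## 1. Introduction

Stochastic rounding replaces a real number by one of its two floating-point neighbors, at random and without bias. Connolly, Higham and Mary [1] and Ipsen and Zhou [9] used martingales to bound the error of the inner product. El Arar, Sohier, de Oliveira Castro and Petit [6] studied the variance instead. For the inner product and Horner's algorithm, they showed that the computed value $\widehat y$ of $y$ satisfies
$$V(\widehat y)\le y^2\mathcal K_1^2\,\gamma_n(u^2),\qquad \gamma_n(t)=(1+t)^n-1, \tag{1.1}$$
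where $\mathcal K_1$ is the condition number and $n$ is at most the number of operations. They derive from (1.1) an estimate of the number of significant bits. Their experiments also show that the average of 30 runs is usually more accurate than round to nearest. Later bounds cover summation trees [7] and sum-product algorithms [3]; see [5] for a survey.

Each extra bit divides the right-hand side of (1.1) by at least four. We ask what it does to the left-hand side. *On a fixed input, can an extra bit make the result worse? How much is it guaranteed to gain? Is it better to add bits or to average runs?*

Upper bounds cannot answer these questions, because the true variance may lie far below them. Under round to nearest, more precision can be harmful (see also [8, sec. 1.13]). For $p\ge3$, the left-to-right sum
$$2^{p-1}+\tfrac18+\tfrac18+\tfrac18+\tfrac58$$
is exact in precision $p$ and has error $\frac12$ in precision $p+1$.

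Our contributions are the following. All assume binary arithmetic without underflow or overflow.

1. For expression trees under SR, raising the precision of any operations decreases the result in the convex order (Theorem 3.2). This can fail when a computed value is reused with opposite signs.
2. Consider rounding rules that depend only on the sign and the discarded fraction. If such a rule is biased at a dyadic fraction, then extra bits can increase its mean square error on Horner's algorithm by an arbitrary factor (Theorem 3.5).
3. Our main result concerns linear trees, in which every product has an input as a factor. On every input, $k$ extra bits multiply the variance by at most $\min\{1,2^{1-k}\sqrt{1+8nu}\}$ (Theorem 4.3).
4. Over linear trees, this factor is optimal up to a constant for $2\le n\le u^{-3}$, and its leading constant cannot be lowered (Theorem 5.1). In particular, the guaranteed rate is $2^{-k}$ and not the $4^{-k}$ that (1.1) suggests.
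5. For linear trees whose possible values at each node stay within a factor two, $j+1$ extra bits are at least as good as the average of $2^j$ runs, under any non-anticipating coupling. Conversely, $N$ runs of the inner product or Horner's algorithm can be coupled so that the error bound for their average decreases like $1/N$, as long as $N\gamma_n(u^2)\le1$ (Theorems 6.1 and 6.2).

To our knowledge, the variances of an SR computation in two precisions have not previously been compared on every input. The closest results are of two kinds. Sao et al. [14] give an exact variance recurrence for summation trees. They obtain a two-sided $u^2$ scaling only under a model of the local variances or an assumption on random data. Csűrös [2] computes the asymptotic variance of a floating-point counter, which is an SR sum of ones, and finds it of order $2^{-p}$.

Several of our tools are known. For a single rounding, the convexity facts of Lemma 3.1 go back to the Edmundson–Madansky inequality [11] and to dual quantization [13]. Jourdain and Pagès [10] propagate the convex order along quantized martingale schemes, and our proof of Theorem 3.2 is an induction of this type. The coupling of Section 6 is the pivotal method [4, 15], and correlated rounding was used for a single mean estimation in [16]. The main new idea is to dominate a high-precision run by a signed combination of low-precision runs whose weights perform a random walk.

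Section 2 fixes the notation. Section 3 proves monotonicity, and Section 4 makes it quantitative. Section 5 shows that the resulting bound is sharp. Section 6 treats averages.

## 2. Notations and definitions

### 2.1. Floating-point background and stochastic rounding

For $p\ge2$, let
$$\mathcal F_p=\{m2^e: m,e\in\mathbb Z,\ |m|<2^p\},\qquad u=2^{1-p}.$$
The letter $u$ always refers to precision $p$, the lower of the precisions being compared.

A *grid* is a closed set $G\subset\mathbb R$ that is unbounded above and below. Examples are $\mathcal F_p$, $h\mathbb Z$ and $\mathbb R$. For $z\notin G$, let $\lfloor z\rfloor<\lceil z\rceil$ be its two neighbors in $G$, and put
$$\epsilon(z)=\lceil z\rceil-\lfloor z\rfloor,\qquad \theta(z)=\frac{z-\lfloor z\rfloor}{\epsilon(z)}.$$
The rounding $\mathrm{SR}_G(z)$, called SR-nearness in [6], equals $\lceil z\rceil$ with probability $\theta(z)$ and $\lfloor z\rfloor$ otherwise. Points of $G$ are left unchanged. Unless stated otherwise, each rounding uses fresh randomness.

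The absolute error $\delta=\mathrm{SR}_G(z)-z$ satisfies
$$E(\delta)=0,\qquad E(\delta^2)=\epsilon^2\theta(1-\theta)\le\frac{\epsilon^2}4,\qquad E|\delta|=2\epsilon\,\theta(1-\theta)\le\frac\epsilon2. \tag{2.1}$$
In $\mathcal F_p$ we have $\epsilon(z)\le u|z|$. For the grid $h\mathbb Z$, (2.1) gives
$$E\big(\mathrm{SR}_{h\mathbb Z}(z)^2\big)\le z^2+h|z|. \tag{2.2}$$

### 2.2. Expression trees

An *expression tree* has real inputs at its leaves and an operation $+$, $-$ or $\times$ at each of its $n$ internal nodes. The internal nodes are numbered $1,\dots,n$ in order of evaluation, and $v',v''$ denote the children of $v$. An input may appear at several leaves, but each computed value is used once. Inputs are not rounded, and they are the same in all precisions. Division by a nonzero input counts as multiplication by its reciprocal.

The tree is *linear* if every multiplication has a leaf as one of its operands. An inner product of length $\ell$, summed in any order, is a linear tree with $n=2\ell-1$. Horner's algorithm in degree $\ell$ is a linear tree with $n=2\ell$.

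We write $y$ for the exact result and $\widehat y_p$ for the result when every operation is rounded by $\mathrm{SR}_{\mathcal F_p}$. Disjoint subtrees are independent, so $E(\widehat y_p)=y$. We put $V_p=V(\widehat y_p)$.

### 2.3. Convex order

For bounded random variables, $X\le_{cx}Y$ means that $Ef(X)\le Ef(Y)$ for every convex $f:\mathbb R\to\mathbb R$. It implies $E(X)=E(Y)$ and $V(X)\le V(Y)$. We use two standard facts [12]:

- The order is preserved by multiplication by a constant and by sums of independent variables.
- If $X$ is a conditional expectation of $Y$, then $X\le_{cx}Y$.

## 3. Monotonicity in the precision

Let $S_Gf(z)=Ef(\mathrm{SR}_G(z))$. This is the piecewise linear interpolant of $f$ on $G$.

**Lemma 3.1.** *Let $f$ be convex.*

1. *$S_Gf$ is convex.*
2. *If $Z$ is bounded, takes its values in $G$ and has mean $z$, then $S_Gf(z)\le Ef(Z)$.*
3. *If $X\le_{cx}Y$, then $\mathrm{SR}_G(X)\le_{cx}\mathrm{SR}_G(Y)$.*

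*Proof.* For $z\notin G$, let $g_z$ be the affine function that agrees with $f$ at $\lfloor z\rfloor$ and $\lceil z\rceil$. For $z\in G$, let $g_z$ be a supporting line of $f$ at $z$. In both cases $g_z\le f$ on $G$ and $g_z(z)=S_Gf(z)$.

Hence $Ef(Z)\ge g_z(E(Z))$ for every bounded $G$-valued $Z$, which proves point 2. Taking $Z=\mathrm{SR}_G(t)$ gives $S_Gf(t)\ge g_z(t)$ for all $t$ and $z$. Thus $S_Gf=\sup_z g_z$ is convex. Point 3 follows from point 1. ∎

**Theorem 3.2.** *Consider an expression tree with a grid $G_v$ at each internal node, and let $\widehat y$ be the result obtained with the roundings $\mathrm{SR}_{G_v}$. Let $Z_1,\dots,Z_n$ be bounded random variables, adapted to a filtration $(\mathbb F_v)$, such that*
$$Z_v\in G_v,\qquad E[Z_v\mid\mathbb F_{v-1}]=Z_{v'}\ \mathrm{op}_v\ Z_{v''},$$
*where the value of $Z$ at a leaf is the input. Then $\widehat y\le_{cx}Z_n$.*

*In particular, enlarging any of the grids decreases the result in the convex order, and $\widehat y_{p+1}\le_{cx}\widehat y_p$.*

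*Proof.* Fix a convex $f$. Let $W_v(z_1,\dots,z_v)$ be the expectation of $f$ at the output when the first $v$ results are set to $z_1,\dots,z_v$ and the remaining operations use SR. Then $W_0=Ef(\widehat y)$ and $W_n=f(z_n)$.

We claim that $W_v$ is convex in $z_v$. The subtrees attached to the path from $v$ to the root use neither $z_v$ nor the roundings on that path. Condition on their values. The resulting function of $z_v$ is obtained from $f$ by alternately applying an operator $S_G$ and composing with an affine map. Both steps preserve convexity, and so does averaging over the conditioning.

Point 2 of Lemma 3.1 now gives
$$\begin{aligned}W_{v-1}(Z_1,\dots,Z_{v-1})&=\big[S_{G_v}W_v(Z_1,\dots,Z_{v-1},\cdot)\big](Z_{v'}\ \mathrm{op}_v\ Z_{v''})\\&\le E[W_v(Z_1,\dots,Z_v)\mid\mathbb F_{v-1}].\end{aligned}$$
Taking expectations and chaining over $v$ yields $Ef(\widehat y)\le Ef(Z_n)$. For the last statement, take for $(Z_v)$ an SR run on smaller grids. ∎

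Since $G_v=\mathbb R$ is allowed, fusing a multiplication with the following addition never increases the variance of a tree, or any absolute moment of order at least one of its error. The same is true of a wider accumulator.

### 3.1. Reuse of computed values

The tree hypothesis cannot simply be dropped.

**Example 3.3.** Let $H=2^p+2\in\mathcal F_p$, and compute
$$t=3\big((2^{p-1}+\tfrac12)-2^{p-1}\big),\qquad y=((H-t)-H)+t.$$
The exact result is $0$. In precision $p$ the computed $t$ is $0$ or $3$, and all later operations are exact, so $V_p=0$. In precision $p+1$ we get $t=\frac32$, and $H-t=2^p+\frac12$ must be rounded. The output is $\pm\frac12$, so $V_{p+1}=\frac14$.

Here $t$ enters the output with both signs. Reuse with nonnegative coefficients, as in de Casteljau's algorithm on $[0,1]$, is harmless.

**Proposition 3.4.** *Consider a straight-line program in which each step rounds an affine function of the earlier results, with nonnegative coefficients and an arbitrary constant term. Under SR, enlarging any of the grids decreases the last result in the convex order.*

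*Proof.* A continuous function $W$ is directionally convex [12] if
$$W(z+a+b)-W(z+a)-W(z+b)+W(z)\ge0$$
for all $z$ and all vectors $a,b\ge0$. By telescoping, it suffices to check this when $a$ and $b$ lie along coordinate axes.

The property is preserved when the last variable is replaced by an affine function of the others with nonnegative coefficients. It is also preserved when $S_G$ is applied in the last variable. If neither $a$ nor $b$ lies along the last axis, this is because $S_G$ preserves nonnegative functions. If exactly one does, it is because $S_G$ preserves nondecreasing functions. If both do, it is Lemma 3.1.

By backward induction, the functions $W_v$ in the proof of Theorem 3.2 are directionally convex, hence convex in $z_v$. The rest of that proof is unchanged. ∎

### 3.2. Other rounding modes

A *rounding rule* is a pair of functions $q_+,q_-:(0,1)\to[0,1]$ that do not depend on $p$. It rounds a number $z\notin\mathcal F_p$ of sign $s$ upward with probability $q_s(\theta(z))$, using fresh randomness.

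This class contains the directed roundings, round to nearest with ties away, rounding up or down with equal probabilities, and SR with a fixed number of random bits. Sums and products of floating-point numbers produce only dyadic fractions $\theta$, so only those values of $q_\pm$ matter.

**Theorem 3.5.** *Suppose that $q_s(\theta)\neq\theta$ for some sign $s$ and some dyadic $\theta$. Let $k\ge1$ and $\Lambda>0$. For all sufficiently large $p$, there is a polynomial with coefficients in $\mathcal F_p$ whose Horner evaluation at $x=-1$ under this rule has a mean square error more than $\Lambda$ times larger in precision $p+k$ than in precision $p$.*

*Proof.* Put $b(\theta)=q_s(\theta)-\theta$ and $b(0)=0$. Let $\theta_1$ be a dyadic fraction of smallest denominator with $b(\theta_1)\ne0$, and let $\theta_2=2^{-k}\theta_1$. Given $m$, let $l$ be the integer part of $m|b(\theta_2)/b(\theta_1)|$.

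At $x=-1$, a Horner step with coefficient $0$ negates the accumulator exactly. We can therefore realize any sequence of negations and rounded additions. Start from $D=s\cdot3\cdot2^{p-2}$ and proceed as follows.

1. Add $\theta_2$, $m$ times.
2. If $b(\theta_1)b(\theta_2)>0$, negate the accumulator and add $D$ twice.
3. Add $\theta_1$, $l$ times.

Take $p$ so large that $\theta_1,\theta_2\in\mathcal F_p$ and $m+l<2^{p-2}$. During steps 1 and 3 the accumulator stays within $m+l$ of $D$. There the spacing is $1$ in $\mathcal F_p$ and $2^{-k}$ in $\mathcal F_{p+k}$. Step 2 is exact in both precisions and reverses the sign of the accumulated error. The discarded fractions are deterministic, so the local errors are independent.

In precision $p$, the mean error is $\pm m\,b(\theta_2)+l\,b(\theta_1)$. The two terms have opposite signs, and their sum has magnitude at most $1$ by the choice of $l$. The mean square error is thus at most $1+(m+l)/4=O(m)$.

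In precision $p+k$, step 1 discards the fraction $\theta_1$. Step 3 discards the fractional part of $2^k\theta_1$, at which $b$ vanishes by minimality. The mean error is $\pm m2^{-k}b(\theta_1)$, so the mean square error is at least $m^24^{-k}b(\theta_1)^2$. Choose $m$ large, and then $p$. ∎

## 4. The variance in two precisions

Throughout this section $N=2^{k-1}$. The average of $N$ independent runs in precision $p$ has variance $V_p/N$. If this average belonged to $\mathcal F_{p+k}$ at every node, Theorem 3.2 would give $V_{p+k}\le V_p/N$.

After a cancellation, however, the runs may have very different exponents, and their average need not be representable. We deal with this by moving weight from one run to another. The first lemma shows that a move is needed only when the runs are far apart, so that little weight has to move.

**Lemma 4.1.** *Let $X\in\mathcal F_p^m$, and let $c\in(N^{-1}\mathbb Z)^m$ have sum $1$. Put $M=\langle c,X\rangle$ and $R=\max_iX_i-\min_iX_i$.*

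1. *If $|M|\le2\min_i|X_i|$, then $M\in\mathcal F_{p+k}$.*
2. *If $M\notin\mathcal F_{p+k}$, then $|M|\le2\|c\|_1R$.*

*Proof.* Let $j$ minimize $|X_j|$, and suppose that $|M|\le2|X_j|$. If $X_j=0$, then $M=0$. Otherwise, let $2^{e-1}\le|X_j|<2^e$. Every $X_i$ is a multiple of $2^{e-p}$, so $M$ is a multiple of $2^{e+1-p-k}$. Since $|M|<2^{e+1}$, it belongs to $\mathcal F_{p+k}$.

If $M\notin\mathcal F_{p+k}$, we therefore have $|M|>2|X_j|$, and
$$\frac{|M|}2<|M-X_j|=\Big|\sum_ic_i(X_i-X_j)\Big|\le\|c\|_1R.\qquad∎$$

Fix a linear tree and a power of two $m\le N$. Perform $m$ independent runs in precision $p$. Let $X_v\in\mathbb R^m$ collect their values at node $v$, and let $\mathbf X$ denote the whole family $(X_v)$. Let $Y_v$ be the value at $v$ of a run in precision $p+k$, and let $n_v$ be the number of operations in the subtree of $v$. Write $\mathbf 1=(1,\dots,1)$ and
$$\eta=\frac{m(u+u^2/2)}{N^2}.$$

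The weights constructed below use auxiliary random draws attached to the nodes. These draws are independent of one another and of the runs. The weights may be negative.

**Lemma 4.2.** *For each node $v$ there is a bounded random vector $c_v\in(N^{-1}\mathbb Z)^m$ of sum $1$, depending only on the roundings and auxiliary draws in the subtree of $v$, with the following properties.*

1. *The pairs $(c_{v,i},X_{v,i})$, $1\le i\le m$, are exchangeable.*
2. *$Y_v\le_{cx}M_v$, where $M_v=\langle c_v,X_v\rangle$.*
3. *The vector $d_v=c_v-\mathbf 1/m$ satisfies $E[d_v\mid\mathbf X]=0$ and*
$$E\big[m\|c_v\|_2^2\mid\mathbf X\big]=1+E\big[m\|d_v\|_2^2\mid\mathbf X\big]\le(1+\eta)^{n_v}.$$

*Proof.* At a leaf take $c_v=\mathbf 1/m$. This is admissible because $m$ divides $N$. For an internal node $v$ we proceed in three steps.

*Step 1: the exact operation.* Let $Z=X_{v'}\ \mathrm{op}_v\ X_{v''}$, computed componentwise, and put
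$$c=\mathbf 1/m+d_{v'}+d_{v''}.$$
We claim that
$$Y_{v'}\ \mathrm{op}_v\ Y_{v''}\le_{cx}\langle c,Z\rangle. \tag{4.1}$$

For a multiplication, one child is a leaf, and (4.1) is point 2 for the other child multiplied by a constant. For an addition or a subtraction,
$$\langle c,Z\rangle=M_{v'}\pm M_{v''}+\langle d_{v''},X_{v'}\rangle\pm\langle d_{v'},X_{v''}\rangle.$$
The variable $M_{v'}$ is a symmetric function of exchangeable pairs, so $E[d_{v',i}\mid M_{v'}]$ does not depend on $i$. These $m$ quantities sum to zero, so each of them vanishes. The same holds for $v''$.

The two subtrees are independent. Hence both cross terms have conditional mean zero given $(M_{v'},M_{v''})$, and
$$Y_{v'}\pm Y_{v''}\le_{cx}M_{v'}\pm M_{v''}\le_{cx}\langle c,Z\rangle.$$
This proves (4.1).

Given $\mathbf X$, the vectors $d_{v'}$ and $d_{v''}$ are independent and centered. Therefore $E[c\mid\mathbf X]=\mathbf 1/m$, and
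$$E\big[m\|c\|_2^2\mid\mathbf X\big]\le(1+\eta)^{n_{v'}}+(1+\eta)^{n_{v''}}-1\le(1+\eta)^{n_v-1}. \tag{4.2}$$

*Step 2: the roundings.* The $m$ runs round $Z$ to $X_v$ with fresh randomness. Thus $M=\langle c,X_v\rangle$ has conditional mean $\langle c,Z\rangle$ given $(c,Z)$. By (4.1) and point 3 of Lemma 3.1,
$$Y_v\le_{cx}\mathrm{SR}_{\mathcal F_{p+k}}(M)=:M+\delta,$$
where this last rounding is an auxiliary draw.

*Step 3: the transfer of weight.* If $M\in\mathcal F_{p+k}$, put $c_v=c$. Otherwise the range $R$ of $X_v$ is positive, by Lemma 4.1. Choose an index $i$ of a largest entry of $X_v$ and an index $j$ of a smallest entry, breaking ties uniformly at random. With a further auxiliary draw, put
$$\xi=\mathrm{SR}_{N^{-1}\mathbb Z}(\delta/R),\qquad c_v=c+\xi(e_i-e_j),$$
where $e_i$ and $e_j$ are coordinate vectors.

Then $M_v=M+\xi R$, whose conditional mean given $(c,X_v,\delta)$ is $M+\delta$. Together with Step 2, this proves point 2. The construction treats the $m$ indices symmetrically, which proves point 1.

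For point 3, condition on $(\mathbf X,c,i,j)$. Then $\xi$ has mean zero. By Lemma 4.1, the spacing of $\mathcal F_{p+k}$ at $M$ is at most
$$2^{-k}u|M|\le\frac{u\|c\|_1R}N.$$
Using (2.2), (2.1) and the inequalities $1\le\|c\|_1\le\|c\|_1^2\le m\|c\|_2^2$, we obtain
$$E(\xi^2)\le\frac{E(\delta^2)}{R^2}+\frac{E|\delta|}{NR}\le\frac{u^2\|c\|_1^2}{4N^2}+\frac{u\|c\|_1}{2N^2}\le\frac\eta2\|c\|_2^2.$$
So the conditional mean of $c_v$ is $c$, and that of $\|c_v\|_2^2$ is
$$\|c\|_2^2+2E(\xi^2)\le(1+\eta)\|c\|_2^2.$$
Point 3 now follows from (4.2). ∎

It remains to choose $m$. More runs give a better average, but they also give a wider spread against which the transfers are paid.

**Theorem 4.3.** *For every linear tree with $n$ operations, all real inputs, and all $p\ge2$ and $k\ge1$,*
$$V_{p+k}\le\min\Big\{1,\ 2^{1-k}\sqrt{1+8nu}\Big\}\,V_p.$$

*Proof.* The bound $V_{p+k}\le V_p$ comes from Theorem 3.2. For the other bound, apply Lemma 4.2 at the root and drop the index $v$. If $\overline X$ is the average of the $m$ results, then
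$$\langle c,X\rangle-y=(\overline X-y)+\langle d,X-\overline X\mathbf 1\rangle.$$
The two terms are orthogonal because $E[d\mid\mathbf X]=0$. The first has second moment $V_p/m$. By the Cauchy–Schwarz inequality and point 3, the second has second moment at most
$$\frac{\gamma_n(\eta)}m\,E\|X-\overline X\mathbf 1\|_2^2=\frac{\gamma_n(\eta)}m\,(m-1)V_p.$$
Point 2 therefore gives
$$V_{p+k}\le\Big(\frac1m+\Big(1-\frac1m\Big)\gamma_n(\eta)\Big)V_p.$$

Put $\tau=n(u+u^2/2)$, so that $\tau\le\frac54nu$. Suppose that $m^2\tau\le N^2$, which means $n\eta\le1/m$. For $m\ge2$,
$$\gamma_n(\eta)\le e^{n\eta}-1\le\frac{n\eta}{1-1/m}.$$
For $m=1$ the term in $\gamma_n(\eta)$ vanishes. In both cases,
$$V_{p+k}\le\Big(\frac1m+\frac{m\tau}{N^2}\Big)V_p. \tag{4.3}$$
There are three ranges of $\tau$.

- If $\tau\le1$, take $m=N$. The factor in (4.3) is $(1+\tau)/N$, and $(1+\tau)^2\le1+3\tau\le1+8nu$.
- If $1<\tau\le N^2$, take for $m$ the largest power of two not exceeding $N/\sqrt\tau$. Then $m=\alpha N/\sqrt\tau$ with $\frac12<\alpha\le1$. The factor is $(\alpha+1/\alpha)\sqrt\tau/N\le\frac52\sqrt\tau/N$, and $\frac{25}4\tau\le8nu$.
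- If $\tau>N^2$, then $\sqrt{1+8nu}/N>1$, and the first bound suffices. ∎

### 4.1. Inner product and Horner algorithm

**Corollary 4.4.** *For an inner product of length $\ell$ summed in any order, and for Horner's algorithm in degree $\ell$, every input satisfies*
$$V_{p+k}\le2^{1-k}\sqrt{1+16\ell u}\;V_p.$$

The bound holds at a multiple root of the polynomial, and more generally when the run in precision $p$ has no correct digit.

**Remark 4.5.** As in [6], measure the number of significant bits by $\mathrm{sig}_p=-\log_2(\sqrt{V_p}/|y|)$, for $y\ne0$. For a linear tree, Theorem 4.3 says that $\mathrm{sig}_p$ is nondecreasing in $p$, and that
$$\mathrm{sig}_{p+k}\ge\mathrm{sig}_p+\frac{k-1}2-\frac14\log_2(1+8nu).$$

## 5. Bounds analysis

Theorem 4.3 differs from the expected factor $4^{-k}$ in its exponent, in its leading constant $2$, and in the term $\sqrt{1+8nu}$. Over linear trees, none of these is an artifact of the proof. Let $\rho(n,p,k)$ be the supremum of $V_{p+k}/V_p$ over linear trees with at most $n$ operations and $V_p>0$.

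**Theorem 5.1.** *Let $p\ge2$ and $k\ge1$.*

1. *For the inner product and for Horner's algorithm, $V_{p+k}/V_p$ can be arbitrarily close to $2^{-k}$.*
2. *For every integer $t\ge0$, $\rho(2+6t,p,k)\ge2^{-k}\big(2-(2/3)^t\big)$.*
3. *There is an absolute constant $c_0>0$ such that, for $2\le n\le u^{-3}$,*
$$\rho(n,p,k)\ge c_0\min\{1,\ 2^{-k}\sqrt{1+nu}\}.$$

*The examples use inputs in $\mathcal F_p$. Those for points 2 and 3 also use divisions by inputs.*

*Proof.* Put $L=2^k$, and consider the block of two operations
$$A:\ w\mapsto(w+2^{p-1})-2^{p-1}.$$
On $[0,1]$, it acts as $\mathrm{SR}_{\mathbb Z}$ in precision $p$ and as $\mathrm{SR}_{L^{-1}\mathbb Z}$ in precision $p+k$.

Each example applies $A$ to an input $\theta\in(0,1)$ and then applies further blocks. These blocks are the identity in exact arithmetic, and they commit no error in precision $p$ on $w\in\{0,1\}$. Hence $V_p=\theta(1-\theta)$. To bound $V_{p+k}$ from below, Theorem 3.2 allows us to treat any chosen operations as exact.

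*Point 1.* The sum $2^{p-1}+\theta$ is an inner product, and it is also a Horner evaluation at $x=1$. For $\theta<1/L$ we have $V_{p+k}=\theta(1/L-\theta)$. Let $\theta\to0$ along powers of two.

*Point 2.* With $H=2^p+2$, consider the block of four operations
$$B:\ w\mapsto\big(H-(H-3w)\big)/3.$$
It is exact in precision $p$ on $\{0,1\}$. In precision $p+k$, keep only the rounding of $H-3w$. On $[0,\frac23]$ the block is then SR to $\frac2{3L}\mathbb Z$, and it also fixes $w=1$.

So $B$ followed by $A$ fixes $0$ and $2/L$. It sends $1/L$ to $0$ with probability $\frac16$, to $2/L$ with probability $\frac16$, and otherwise leaves it in place.

For $\theta<1/L$, the initial block $A$ returns $1/L$ with probability $\theta L$ and $0$ otherwise. After $t$ rounds of $B$ and $A$,
$$E(w^2)=\frac\theta L\Big(2-\big(\tfrac23\big)^t\Big).$$
Subtract $\theta^2$, divide by $V_p$, and let $\theta\to0$.

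*Point 3.* Let $t$ be the integer part of $(n-2)/8$, and let $J$ be the integer part of $\min\{L/6,\sqrt{ut/8}\}$. If $J=0$, then $\min\{L,\sqrt{1+nu}\}$ is bounded by an absolute constant, and point 1 suffices.

Suppose that $J\ge1$. Since $n\le u^{-3}$, we have $J\le2^{p-4}$, so $p\ge4$. Put $\kappa=1-2^{2-p}$. For an integer $a$ with $3\cdot2^{p-2}\le a<2^p$, consider the block of six operations
$$C_a:\ w\mapsto z=a(1-\kappa w)\mapsto(1-z/a)/\kappa.$$
It is exact in precision $p$ on $\{0,1\}$, where $z\in\{a,\,a2^{2-p}\}$. In precision $p+k$, keep only the rounding of $z$.

Let $w=j/L$ with $0<j<2J$. Then $w\le\frac13$, so $z\in[2^{p-1},2^p)$, where the spacing is $1/L$. The discarded fraction is the fractional part of $aj/2^{p-2}$.

Choose $a$ uniformly in its range, which is a full set of residues modulo $2^{p-2}$. Since $0<j<2^{p-2}$, the discarded fraction is uniform on $\{0,1/r,\dots,(r-1)/r\}$ for some $r\ge2$. By (2.1), the mean absolute rounding error of $z$ is
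$$\frac{1-r^{-2}}{3L}\ge\frac1{4L}.$$
Since $1\le a\kappa\le2^p$, the block perturbs $w$ by a centered variable $\Delta$ with
$$|\Delta|\le\frac1L,\qquad E|\Delta|\ge\frac u{8L}.$$
A following block $A$ then changes $j$ by $\pm1$ with total probability $L\,E|\Delta|\ge u/8$, and otherwise leaves it unchanged.

Take $\theta=J/L$. After the initial block $A$, apply $t$ rounds of $C_a$ and $A$, with independent choices of $a$. The values $j_0=J,j_1,\dots,j_t$ of $Lw$ form a martingale. Let $T$ be its first time at $0$ or $2J$. Since $ut/8\ge J^2$,
$$E(j_t-J)^2\ge E(j_{\min(T,t)}-J)^2\ge\max\Big\{J^2\,\mathbb P(T\le t),\ \frac{ut}8\,\mathbb P(T>t)\Big\}\ge\frac{J^2}2.$$

The mean of $j_t$ is $J$ for every choice of the multipliers $a$. Some fixed choice therefore has $V_{p+k}\ge J^2/(2L^2)$. As $V_p\le J/L$, the ratio is at least $J/(2L)$. Finally, $J\ge1$ implies that $J$ is at least an absolute constant times $\min\{L,\sqrt{1+nu}\}$. ∎

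Letting $p\to\infty$ and then $t\to\infty$ in point 2 shows that the constant $2$ in Theorem 4.3 is optimal. In particular, the first extra bit may gain almost nothing. The range in point 3 contains the regime $nu^2\le1$ in which (1.1) is informative.

## 6. Averaging several runs

The average of 30 independent runs, used in [6], has variance $V_p/30$. If $nu\le1/60$, Theorem 4.3 gives
$$V_{p+6}\le\frac{V_p}{30}.$$
Thus, for Horner's algorithm on binary32 data of degree up to $69\,000$, a single run with a 30-bit significand has no larger variance than that average, at every point $x$.

One may hope to do better with dependent runs. We call a coupling of $N$ runs *non-anticipating* if the runs perform each operation simultaneously, and the result of each run has the SR law conditionally on the past of all the runs. Each of them is then an ordinary SR run. Independent and antithetic runs are examples. We write $\overline y_N$ for the average of the $N$ results in precision $p$.

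**Theorem 6.1.** *Consider a linear tree such that, at each internal node, the largest magnitude that an SR run in precision $p$ can produce is at most twice the smallest. For every non-anticipating coupling of $N=2^j$ runs,*
$$\widehat y_{p+j+1}\le_{cx}\overline y_N.$$

*Proof.* Let $Z_v$ be the average of the runs at node $v$. Since the tree is linear, the conditional mean of $Z_v$ given the past is $Z_{v'}\ \mathrm{op}_v\ Z_{v''}$. Point 1 of Lemma 4.1, with $k=j+1$ and equal weights, gives $Z_v\in\mathcal F_{p+j+1}$. Apply Theorem 3.2. ∎

The hypothesis holds, for instance, for nonnegative inputs without subtraction when $nu\le\frac14$, since then $\big(\frac{1+u}{1-u}\big)^n\le2$. Such couplings are therefore worth at most $\log_2N+1$ bits. The next coupling comes within one bit of this limit when the exponents are fixed.

At a given node, let $z_1,\dots,z_N$ be the unrounded results, and let $I_i$ be the interval between the neighbors of $z_i$. If $z_i$ is representable, $I_i$ is a single point.

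While two of the current values lie in the interior of their intervals, add $t$ to one and subtract $t$ from the other. Here $t$ is the centered random variable whose two values are the extreme shifts that keep both numbers in their intervals. Each such move brings at least one value to an endpoint. If one interior value remains at the end, round it by SR. This is the pivotal method [4, 15].

Each coordinate is a martingale that ends at an endpoint of $I_i$, so it has the SR law. The coupling is thus non-anticipating.

For a linear tree, let $y_v$ be the exact value at $v$. Let $w_v$ be the product of the signs and multipliers on the path from $v$ to the root. Put $S=\max_v|w_vy_v|$, the maximum being over internal nodes. For the inner product and Horner's algorithm, $S\le\mathcal K_1|y|$.

**Theorem 6.2.** *For a linear tree and the pivotal coupling of $N$ runs,*
$$\sqrt{V(\overline y_N)}\le\frac{\sqrt n\,u}{2N}\Big(S+\sqrt{NV_p}\Big).$$
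*Suppose moreover that $N=2^j$ and that, at each node, all unrounded results that can occur in precision $p$ lie in one interval $[2^{e-1},2^e]$ or $[-2^e,-2^{e-1}]$. Then $\overline y_N$ has exactly the law of $\widehat y_{p+j}$.*

*Proof.* Let $z_{v,i}$ be the unrounded result of run $i$ at node $v$, and let $\bar\delta_v$ be the average of the $N$ rounding errors at that node. Then
$$\overline y_N-y=\sum_vw_v\bar\delta_v,$$
which is a sum of martingale differences. At each node, only the final rounding changes the sum of the $N$ values. By (2.1),
$$E\big((w_v\bar\delta_v)^2\big)\le\frac{u^2}{4N^2}\,E\Big(\max_i(w_vz_{v,i})^2\Big).$$
Moreover,
$$\max_i|w_vz_{v,i}|\le S+\Big(\sum_iw_v^2(z_{v,i}-y_v)^2\Big)^{1/2}.$$
The error of run $i$ is a sum of orthogonal terms, one for each node, and $w_v(z_{v,i}-y_v)$ is the part that comes from the nodes below $v$. Its second moment is therefore at most $V_p$. Minkowski's inequality and summation over $v$ give the first claim.

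Under the additional hypothesis, the endpoints of all the intervals at $v$ lie in $\epsilon\mathbb Z$, where $\epsilon=2^{e-p}$, and each interval is a point or has length $\epsilon$. Before the final rounding, the sum is unchanged and all values but at most one are in $\epsilon\mathbb Z$. So the rounded values sum to $\mathrm{SR}_{\epsilon\mathbb Z}(\sum_iz_{v,i})$.

The average of the $z_{v,i}$ lies in the same interval as they do, and on that interval $\mathcal F_{p+j}$ coincides with $(\epsilon/N)\mathbb Z$. By linearity, the averages therefore form an SR run in precision $p+j$. ∎

For the two algorithms of [6], combining Theorem 6.2 with (1.1) gives
$$\frac{\sqrt{V(\overline y_N)}}{|y|}\le\mathcal K_1\frac{\sqrt n\,u}N\qquad\text{when }N\gamma_n(u^2)\le1.$$
For independent runs, (1.1) gives $\mathcal K_1\sqrt{\gamma_n(u^2)/N}$.

## 7. Conclusion

Under SR, the accuracy of an expression tree is monotone in the precision of each operation, on every input. Rounding rules that depend only on the sign and the discarded fraction lose this property as soon as they are biased at a dyadic fraction. For linear trees, $k$ extra bits multiply the variance by at most $2^{1-k}\sqrt{1+8nu}$, whatever the conditioning. When $nu\ll1$, each extra bit after the first is thus essentially at least as effective as doubling the number of independent runs.

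Two questions remain open. Theorem 4.3 does not cover products of two computed values, for which we prove only monotonicity. Also, for the inner product and Horner's algorithm themselves, we show only that the rate $2^{-k}$ is optimal. The examples that require the constant $2$ and the factor $\sqrt{1+nu}$ are other linear trees.
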